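# Private cost curves in min-max mechanism design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min-max objectives such as the makespan can be optimized truthfully when each agent has a private cost per unit of work and a private capacity. We study agents with private capacities whose entire *cost curve* is private. The curves are continuous and increasing, and they come from an arbitrary family that is closed under changes of the units of work and cost.

Let $\sigma$ be the ratio between the largest and the smallest *elasticity* in the family. We prove that $\sigma$ is exactly the best truthful approximation ratio, in the worst case over the number of agents, in two settings. The first is that of arbitrary min-max problems, when the mechanism may pad the loads with dummy work. The second is that of identical jobs without padding, when the curves are convex.

For polynomials of degree at most $d$ with nonnegative coefficients we have $\sigma=d$, and the best ratio for identical jobs on $n$ machines is $\Theta(\min\{n,d\})$. Exact mechanisms for all problems exist only if all curves are multiples of one power of the load. Without padding, a single curve that is not a power forces a deterministic ratio of $\Omega(n)$ on some problem with three solutions.

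# 1 Introduction

A mechanism that distributes work among selfish agents has to learn from them how costly the work is, and it uses payments to obtain honest answers. If the goal is to minimize the sum of the costs, the Vickrey-Clarke-Groves (VCG) mechanism does so without loss. If the goal is to minimize the largest cost, what can be achieved depends on the form of the private information. A small instance shows the difficulty.

**Example 1 (machines that slow down)** Three identical jobs must be scheduled on two machines. The second machine needs time $10w$ for $w$ jobs. If the first machine needs time $11w$, the only optimal schedule gives it one job. If it needs time $4w^2$, the only optimal schedule gives it two jobs. Its owner would bear an extra cost of $11$ for a second job in the first case, and of $12$ in the second. To make her truthful, the payment for that job must be at most $11$ and at least $12$. So no truthful mechanism is optimal.

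This obstacle does not arise for linear costs, where exact mechanisms exist [AT01]. Auletta, Penna and Persiano [APP09] showed that exact mechanisms exist for every min-max problem even if each agent also has a private capacity, beyond which her cost is infinite. A capacity is only one way in which costs fail to be linear:

- A congested server or router takes longer for each further request.
- A producer can exceed her regular output, but at an overtime rate.
- A supplier may enjoy economies of scale up to her limit.

In each case the shape of the curve is private, so types are multidimensional. To our knowledge, the best previous guarantee for such agents is the ratio $n$ of VCG, where $n$ is the number of agents. We ask which families of curves allow a ratio independent of $n$, and what that ratio is.

The answer is given by the *elasticity* of a curve $t$, which for smooth convex curves is $wt'(w)/t(w)$. Let $\sigma$ be the largest elasticity in the family divided by the smallest. For every family that is closed under changes of units, we show the following.

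- Every min-max problem has a deterministic truthful $\sigma$-approximation, provided that the mechanism may *pad* the loads with dummy work (Theorem 6).
- For convex curves, no padding is needed when the jobs are identical or, more generally, when the solutions are the bases of a polymatroid (Theorem 7).
- No ratio below $\sigma$ is possible for identical jobs on sufficiently many machines, even with padding and universally truthful randomization (Theorem 11).

We have $\sigma=1$ only for the curves $aw^p$ with a common exponent $p$. So the model of [APP09] is, up to a change of variable, the only one of these models in which min-max objectives can always be optimized exactly (Corollary 12).

For polynomials of degree at most $d$ with nonnegative coefficients, the best ratio for identical jobs is $\Theta(\min\{n,d\})$, and it tends to $d$ as $n$ grows (Theorem 13). In particular, a lower bound linear in $n$ holds already with at most $n^2$ identical jobs. With padding and a small slack in the capacities, jobs of arbitrary sizes admit a polynomial-time $(d+\epsilon)$-approximation for fixed $d$ and $\epsilon$ (Section 2.3).

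We finally show that padding cannot be dropped for general problems. If the family contains one curve that is not a power, however close it is to linear, then some problem with three solutions has deterministic ratio $\Omega(n)$ (Section 4).

Our results leave open the best ratio without padding for jobs of unequal sizes, and for identical jobs with nonconvex curves.

**Connections with existing work.** Truthful makespan minimization was introduced by Nisan and Ronen [NR01]. For unrelated machines the best deterministic ratio is $n$ [CKK23], and randomized mechanisms cannot beat $(n+1)/2$ [ACK+26, WXZ26]. Lower bounds are also known for submodular costs [CKK20] and for min-max network problems [MS07, LMP18]. All of these rely on an agent having separate costs for different jobs or edges. Our agents care only about the amount of work, and our domains are incomparable with the additive one.

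On the positive side, Lavi and Swamy [LS09] obtained constant ratios for multidimensional domains with two values per job. Related machines without capacities have deterministic truthful approximation schemes that need no padding [CK13, ELvS16]. The closest work is [APP09], whose exact mechanism concerns the case $\sigma=1$.

We borrow several standard ideas. Our mechanisms offer each agent a menu computed from the other bids, and for linear costs the rates in this menu are the breakpoints used in [AT01, APP09]. Greedy selection with threshold payments is a familiar tool for matroids and polymatroids [BdVSV11, GMR17]. Section 4 is a local version of the additivity argument behind Roberts' theorem [Rob79, LMN09]. The form of the main result, a ratio that depends only on the class of cost functions and is attained on the simplest instances, recalls Roughgarden's theorem on selfish routing [Rou03].

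## 1.1 Agents with private cost curves

A *min-max problem* consists of $n\ge2$ agents and a finite set $X$ of solutions. Solution $x$ assigns work $w_i(x)\ge0$ to agent $i$. A *curve* is a continuous, strictly increasing function $t:[0,\infty)\to[0,\infty)$ with $t(0)=0$.

**Definition 2** *A domain is a nonempty set $D$ of curves such that $w\mapsto a\,t(bw)$ belongs to $D$ whenever $t\in D$ and $a,b>0$. The domain is public.*

Agent $i$ has a private curve $t_i\in D$ and a private capacity $c_i\in(0,\infty]$. Her cost for work $w$ is $t_i(w)$ if $w\le c_i$, and is infinite otherwise. Her utility is her payment minus her cost. The cost of a solution is $\max_i t_i(w_i(x))$, and $\mathrm{OPT}$ is the minimum cost among the solutions that respect all capacities.

Each agent bids a curve and a capacity. A bid vector is *feasible* if some solution respects its capacities. Mechanisms are defined on feasible bid vectors and always respect the reported capacities. A mechanism is *truthful* if no agent can gain by replacing her true bid with another one that keeps the vector feasible, whatever the others bid. It is *$\rho$-approximate* if its cost is at most $\rho\cdot\mathrm{OPT}$.

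A *universally truthful* mechanism is a probability distribution over truthful mechanisms, and it is measured by its expected cost. VCG minimizes the sum of the costs, so it is $n$-approximate for every problem.

A mechanism *with padding* outputs a solution $x$ and real amounts $z_i$ with $w_i(x)\le z_i\le c_i$. Agent $i$ receives $z_i-w_i(x)$ units of dummy work. She bears the cost $t_i(z_i)$, and the cost of the mechanism is $\max_i t_i(z_i)$. The benchmark $\mathrm{OPT}$ is unchanged.

In the problem of *$m$ identical jobs*, the solutions are the nonnegative integer vectors with sum $m$.

### 1.1.1 Elasticity

**Definition 3** *The elasticity of a curve $t$ at $w>0$ is*

$$e_t(w):=\sup_{0<v<w}\frac{t(w)-t(v)}{t(w)\ln(w/v)}.$$

*Let $\alpha$ and $\beta$ be the infimum and the supremum of $e_t(w)$ over all $t\in D$ and $w>0$. The spread of $D$ is $\sigma:=\beta/\alpha$, where $\sigma=\infty$ if $\alpha=0$ or $\beta=\infty$.*

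If $y\mapsto t(e^y)$ is convex, the supremum is approached as $v\to w$. Then $e_t(w)=wt'(w)/t(w)$, where $t'$ is the left derivative. This applies to all convex curves and to all powers. The following fact is proved in Appendix A.1.

**Fact 4** *For every domain $D$:*

1. *$\alpha$ is finite.*
2. *$\sigma=1$ if and only if $D=\{aw^p: a>0\}$ for some $p>0$.*
3. *Suppose that $\sigma<\infty$ and $t\in D$ is convex. For $0\le v<w$ and $\lambda=1-(v/w)^\beta$,*
$$\lambda\, t(w)/\sigma\ \le\ t(w)-t(v)\ \le\ \lambda\, t(w).$$

**Example 5** *Let $D_d$ be the domain of nonzero polynomials of degree at most $d$ with nonnegative coefficients and no constant term. It has $\alpha=1$ and $\sigma=\beta=d$. The overtime curves $a\,(w+(K-1)\max\{0,w-u\})$, with $a,u>0$ private and $K\ge1$ fixed, have $\sigma=K$. The domain of all convex curves has $\sigma=\infty$.*

# 2 Mechanisms that achieve the spread

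Payments can test an agent's marginal cost, whereas the objective depends on her total cost. Elasticity converts one into the other. We pay for additional work at a rate inversely proportional to the current load, and we scale this rate by the cost that the other agents would have to bear.

## 2.1 Every min-max problem, with padding

**Theorem 6** *If $D$ has finite spread $\sigma$, then every min-max problem has a deterministic truthful $\sigma$-approximate mechanism with padding.*

PROOF. Let $W$ be the largest amount of work in any solution. Fix $w_0>0$ such that every positive amount $w_j(x)$ is at least $w_0e^{1/\beta}$.

For agent $i$, let $X_i$ be the set of solutions that respect the capacities of the other agents, and let $\ell_i:=\min_{x\in X_i}w_i(x)$. For $v\ge\ell_i$ define

$$M_i(v):=\min\Big\{\max_{j\ne i}t_j(w_j(x))\ :\ x\in X_i,\ w_i(x)\le v\Big\}.$$

The *menu* of agent $i$ offers every amount $z\in[\ell_i,W]$ for the payment

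$$P_i(z):=\beta\int_{[\ell_i,z]\cap[w_0,\infty)}\frac{M_i(v)}{v}\,dv .$$

She receives the largest $z_i$ that maximizes $P_i(z)-t_i(z)$ subject to $z\le c_i$. This amount exists because the bids are feasible and the function is continuous. Her menu does not depend on her own bid, and a true bid gets her a best entry. So the mechanism is truthful.

Let $x^*$ be an optimal solution. We show that $z_i\ge w_i(x^*)$ for every $i$, so that the mechanism can output $x^*$. Fix $i$ and put $u:=w_i(x^*)$. We have

$$M_i(v)\ge \mathrm{OPT}\ \text{ for }\ell_i\le v<u,\qquad M_i(v)\le\mathrm{OPT}\ \text{ for }v\ge u. \tag{1}$$

The second inequality is witnessed by $x^*$. For the first, the solution defining $M_i(v)$ respects all capacities and costs agent $i$ less than $t_i(u)\le\mathrm{OPT}$. Its cost is at least $\mathrm{OPT}$, so this cost must be borne by another agent.

Let $\ell_i\le v<u$. If $v\ge w_0$, then (1) and $e_{t_i}(u)\le\beta$ give

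$$P_i(u)-P_i(v)\ge\beta\,\mathrm{OPT}\ln(u/v)\ge t_i(u)-t_i(v).$$

If $v<w_0$, then $P_i(u)-P_i(v)\ge\beta\,\mathrm{OPT}\ln(u/w_0)\ge\mathrm{OPT}\ge t_i(u)$. Thus $u$ is at least as good as every smaller entry, and $z_i\ge u$.

It remains to bound $t_i(z_i)$ when $z_i>u$. We claim that

$$t_i(z_i)-t_i(v)\le\beta\,\mathrm{OPT}\ln(z_i/v)\qquad\text{for all }0<v<z_i. \tag{2}$$

For $v\ge u$, the left-hand side is at most $P_i(z_i)-P_i(v)$ by the choice of $z_i$, and (1) gives (2). For $v<u$, add the inequality $t_i(u)-t_i(v)\le\beta\,\mathrm{OPT}\ln(u/v)$ to (2) at the point $u$.

Inequality (2) says that $e_{t_i}(z_i)\,t_i(z_i)\le\beta\,\mathrm{OPT}$. Since $e_{t_i}(z_i)\ge\alpha$, we get $t_i(z_i)\le\sigma\,\mathrm{OPT}$. □

If the other agents can do all the work, then $\ell_i=0$ and $P_i(0)=0$. A truthful agent who is not indispensable therefore never loses by participating.

## 2.2 Identical jobs, without padding

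Let $\mathrm{rk}$ be a monotone, submodular, integer-valued function on sets of agents with $\mathrm{rk}(\emptyset)=0$, and let $m$ be its value on the set of all agents. In the associated *polymatroid problem*, the solutions are the nonnegative integer vectors $w$ with sum $m$ such that

$$\sum_{i\in S}w_i\le\mathrm{rk}(S)\quad\text{for every set }S\text{ of agents}. \tag{3}$$

Identical jobs are the case in which $\mathrm{rk}(S)=m$ for all nonempty $S$. Other examples are identical jobs with public assignment restrictions, and spanning trees in which an agent's work is the number of her edges that are used.

**Theorem 7** *If $D$ consists of convex curves and has finite spread $\sigma$, then every polymatroid problem has a deterministic truthful $\sigma$-approximate mechanism without padding.*

PROOF. Give each agent $i$ the *units* $(i,1),\dots,(i,m)$. Call a set of units independent if the numbers of units it takes from the agents satisfy (3). These sets form a matroid of rank $m$ [Sch03, Chapter 44].

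Delete the units $(i,k)$ with $k>c_i$. The rank remains $m$ because the bids are feasible. Define

$$\lambda_k:=1-(1-1/k)^\beta,\qquad s_i(k):=\frac{t_i(k)-t_i(k-1)}{\lambda_k}.$$

The *score* $s_i(k)$ increases with $k$, since $t_i$ is convex and $\lambda_k$ decreases. Scan the units by increasing score, breaking ties in a fixed order, and accept each unit that keeps the accepted set independent. Once a unit of agent $i$ is rejected, so are all her later units. Her accepted units are therefore $(i,1),\dots,(i,w_i)$ for some $w_i$, and $w$ is a solution.

By Fact 4 we have $t_i(k)/\sigma\le s_i(k)\le t_i(k)$. An optimal solution thus gives a basis whose scores are all at most $\mathrm{OPT}$. The greedy basis minimizes the largest score. Hence $t_i(w_i)\le\sigma s_i(w_i)\le\sigma\,\mathrm{OPT}$ whenever $w_i>0$.

To define the payments, fix $i$ and the other bids. Let $T_k$ be the least $T\ge0$ such that $(i,k)$ is spanned by $(i,1),\dots,(i,k-1)$ together with the other agents' undeleted units of score at most $T$. Put $T_k=\infty$ if there is no such $T$. These numbers do not depend on the bid of agent $i$.

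Greedy accepts a unit exactly when the earlier units do not span it. So an undeleted unit $(i,k)$ is accepted if $s_i(k)<T_k$, and is rejected if $s_i(k)>T_k$. A unit with $T_k=\infty$ is accepted under every feasible bid, since deleting it and her later units would lower the rank.

Pay agent $i$ the sum of $\lambda_kT_k$ over her accepted units with $T_k<\infty$. If a bid gets her $w\le c_i$ units, then her utility is, up to a term that does not depend on the bid,

$$\sum_{k\le w,\ T_k<\infty}\lambda_k\,\big(T_k-s_i(k)\big),$$

where the $s_i(k)$ are her true scores. The true bid collects every positive term with $k\le c_i$ and no negative term. Hence it is optimal. □

**Remark 8** *With $\lambda_k=1/k$ the same mechanism is truthful for all convex curves, and it needs no information about the domain. For every $\epsilon>0$, convexity gives*

$$t(k)\le k\,(t(k)-t(k-1))\le t((1+\epsilon)k)/\epsilon .$$

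*Its cost is therefore at most $\frac1\epsilon\max_it_i((1+\epsilon)w_i(x))$ for every solution $x$ that respects the capacities. For $\epsilon\le1$ and many machines, the factor $1/\epsilon$ is optimal up to a constant. This follows from Theorem 11 below with $D=D_d$ and $d=\lceil1/\epsilon\rceil$, because then $t((1+\epsilon)w)\le e^2\,t(w)$.*

## 2.3 Polynomial time

The menus of Theorem 6 can be built from approximate solutions, and the algorithm that finds these solutions need not be monotone.

A *$\gamma$-dual algorithm*, for $\gamma\ge1$, takes a vector $z$. It either returns a solution with $w(x)\le\gamma z$, or correctly reports that no solution has $w(x)\le z$. Let $\mathrm{OPT}_\Gamma$ be the optimum after all amounts of work are multiplied by $\Gamma$, with the capacities unchanged. We assume that positive lower and upper bounds on the positive amounts of work are part of the input, and that all data are rational.

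**Theorem 9** *Let $D=D_d$, and suppose that the problem has a deterministic polynomial-time $\gamma$-dual algorithm. Let $\epsilon>0$ and $\Gamma=(1+\epsilon)\gamma$. There is a deterministic mechanism with padding that is defined and truthful on the bid vectors with $\mathrm{OPT}_\Gamma<\infty$, and whose cost is at most $d\cdot\mathrm{OPT}_\Gamma$. Its running time, payments included, is polynomial in the input size, $d$ and $1/\epsilon$.*

The proof is in Appendix A.2.

For scheduling jobs of arbitrary sizes, Hochbaum and Shmoys [HS88] give a polynomial-time $(1+\epsilon)$-dual algorithm for every fixed $\epsilon>0$. For fixed $d$ and $\epsilon$ we thus obtain, on any number of machines, a polynomial-time truthful $(d+\epsilon)$-approximation with padding. The benchmark is the best schedule that uses at most a fraction $1/(1+\epsilon)$ of each capacity, and we assume that such a schedule exists. Some slack is needed unless $P=NP$, because finding a schedule within exact capacities includes the Partition problem.

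# 3 Matching lower bounds

When capacity is scarce, almost every agent must work close to her capacity. We find an agent who does so for many different capacities while the other bids stay fixed. Her payment must then rise quickly with the load, at a rate dictated by her largest elasticity. If she instead has a curve of small elasticity, she accepts far too much work at this rate.

## 3.1 Agents who are kept busy

Fix a list $B$ of $N+1$ bids whose capacities are positive integers not exceeding $K$. A *line* is a pair consisting of an agent $i$ and bids from $B$ for all the other agents. The *unused capacity* of an agent is her reported capacity minus the amount she receives.

**Lemma 10** *For every $n\ge2$ there are an integer $1\le m\le K(n-1)$ and a nonempty set $\mathcal L$ of lines with the following properties.*

1. *On every line in $\mathcal L$, the other agents have total capacity at least $m$.*
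2. *Take any algorithm for $m$ identical jobs that respects the capacities, with or without padding. If a line in $\mathcal L$ and a bid in $B$ for its agent are chosen uniformly at random, then the expected unused capacity of this agent is at most $4K/n$.*

PROOF. For an integer $s$, let $Q(s)$ be the number of tuples in $B^{n-1}$ with total capacity in $[s,s+K)$. Since $Q(s)\le Q(1)$ for $s\le0$, the maximum $Q\ge1$ is attained at some $m\ge1$. Also $m\le K(n-1)$.

Let $\mathcal L$ consist of the $nQ$ lines whose other agents have total capacity in $[m,m+K)$. Completing such a line with a bid from $B$ gives a feasible vector with total capacity in $[m,m+2K)$.

There are at most $2(N+1)Q$ vectors in $B^n$ with total capacity in this range. Indeed, once the last bid is fixed, the total of the other capacities lies in two windows of length $K$. In each of these vectors the unused capacities are nonnegative and sum to less than $2K$.

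Each pair of a vector and an agent arises from at most one line and one bid. The expectation is therefore at most

$$\frac{2(N+1)Q\cdot2K}{nQ\,(N+1)}=\frac{4K}{n}.\qquad\square$$

## 3.2 The spread cannot be beaten

**Theorem 11** *Let $D$ be any domain and let $1\le\rho<\sigma$. For every sufficiently large $n$ there is an $m$ such that no universally truthful mechanism for $m$ identical jobs on $n$ machines is $\rho$-approximate, even with padding.*

PROOF. Choose positive finite numbers $\alpha'>\alpha$, $\beta'<\beta$ and $R$ with $\rho<R<\beta'/\alpha'$. Put $J:=3\beta'/(\beta'-R\alpha')$.

By changing units we find $g\in D$ with $g(1)=1$ and $e_g(1)\le\alpha'$. Thus

$$1-g(v)\le\alpha'\ln(1/v)\qquad\text{for }0<v\le1. \tag{4}$$

There are also $t\in D$ and $0<v<w$ with $t(w)-t(v)>\beta't(w)\ln(w/v)$. Split $[\ln v,\ln w]$ into equal parts of length $h$, with $h$ so small that

$$R':=R(1-\alpha'Jh)>\rho .$$

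On one of the parts, $t$ increases by more than $\beta't(w)h$. Changing units at the right end of this part gives $f\in D$ with $f(1)=1$ and $f(e^{-h})<1-\beta'h$.

Choose $N$ with $\beta'h(N-1)>R$. Then choose $L>2$ so large that $L(1-e^{-h})\ge1$ and

$$f(1-2/L)\ge\max\{f(e^{-h})+\beta'h,\ 1-\beta'h\}. \tag{5}$$

For $k=0,\dots,N$ put $a_k:=Le^{kh}$. Let bid $k$ have curve $t_k(w):=f(w/a_k)$ and capacity $c_k:=\lfloor a_k\rfloor$. Apply Lemma 10 to these bids, with $K=c_N$. Every bid has cost at most $1$ at its capacity. So on every line of $\mathcal L$ we have $\mathrm{OPT}\le1$, whatever the agent of the line bids.

Fix a deterministic truthful mechanism. Call a line *good* if its agent has unused capacity at most $1$ under each of the $N+1$ bids. By Markov's inequality, at most a fraction $4K(N+1)/n$ of the lines are not good.

On a good line, let bid $k$ receive the amount $z_k\in[a_k-2,a_k]$ and the payment $P_k$. An agent whose true bid is $k$ could report bid $k-1$. Truthfulness and (5) give

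$$P_k-P_{k-1}\ge t_k(z_k)-t_k(z_{k-1})\ge\beta'h. \tag{6}$$

Now consider the *test bid*, which has curve $R\,g(w/a_N)$ and capacity $c_N$. Suppose that it receives the amount $z$ and the payment $P$. Let $k$ be the least index with $z\le c_k$.

An agent whose true bid is $k$ could report the test bid. Hence $P_k-t_k(z_k)\ge P-1$, and (5) gives $P\le P_k+\beta'h$. An agent whose true bid is the test bid could report bid $N$. Hence $P-R\,g(z/a_N)\ge P_N-R$. Together with (6), these inequalities give

$$\beta'h\,(N-k-1)\le P_N-P\le R\,\big(1-g(z/a_N)\big). \tag{7}$$

The choice of $N$ excludes $k=0$. Therefore

$$z>c_{k-1}\ge a_{k-1}e^{-h}=a_Ne^{-jh},\qquad\text{where } j:=N-k+2 .$$

By (4) and (7) we have $\beta'(j-3)\le R\alpha'j$, that is, $j\le J$. Using (4) once more, the cost of the test bid is at least $R(1-\alpha'Jh)=R'$.

Thus every deterministic truthful mechanism has expected cost at least $(1-4K(N+1)/n)R'$ on a random line completed with the test bid. The same holds for every distribution over such mechanisms. For large $n$ this quantity exceeds $\rho$, while $\mathrm{OPT}\le1$ on all these instances. □

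**Corollary 12** *For every domain $D$:*

1. *The supremum, over all min-max problems, of the best truthful ratio with padding equals $\sigma$.*
2. *If the curves are convex, the supremum over $n$ and $m$ of the best truthful ratio for $m$ identical jobs on $n$ machines, without padding, also equals $\sigma$.*
3. *Every min-max problem has an exact truthful mechanism, with or without padding, if and only if $D=\{aw^p:a>0\}$ for some $p>0$.*

PROOF. The first two claims follow from Theorems 6, 7 and 11. In the third, necessity follows from Theorem 11 and Fact 4.

For sufficiency we use [APP09, Theorem 15], which states that every min-max problem has an exact truthful mechanism when the costs are linear and the capacities are private. Apply it to the amounts of work $w_i(x)^p$ and the capacities $c_i^p$. □

## 3.3 Polynomial costs

For polynomials, Lemma 10 also gives the dependence on the number of machines.

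**Theorem 13** *For the domain $D_d$ and identical jobs on $n$ machines, the best truthful ratio in the worst case over the number of jobs is $\Theta(\min\{n,d\})$. It tends to $d$ as $n\to\infty$. The lower bound $\Omega(\min\{n,d\})$ needs at most $n^2$ jobs, and it holds for universally truthful mechanisms with padding.*

PROOF. The upper bounds come from Theorem 7 and VCG, and the limit comes from Theorem 11. Let $p:=\min\{d,\lfloor n/32\rfloor-1\}$. We prove the lower bound $p/48$, for which we may assume $p>48$.

For $k=p,\dots,2p$, let bid $k$ have curve $t_k(w)=(w/k)^p$ and capacity $k$. Apply Lemma 10 with $K=2p$, so that $m\le n^2$. As before, $\mathrm{OPT}\le1$ on every line.

Fix a deterministic truthful mechanism. On a given line, let bid $k$ receive the amount $z_k=k-\delta_k$, and let $U_k$ be its truthful utility. The average of $\sum_k\delta_k$ over the lines is at most $8p(p+1)/n\le p/4$. So at least half of the lines have $\sum_k\delta_k\le p/2$. Fix such a line.

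An agent whose true bid is $k+1$ could report bid $k$. Hence

$$U_{k+1}-U_k\ \ge\ t_k(z_k)\Big(1-\big(\tfrac{k}{k+1}\big)^p\Big)\ \ge\ \frac{1-\delta_k}{3}.$$

Here we used $(k/(k+1))^p\le e^{-1/2}$ and Bernoulli's inequality $t_k(z_k)\ge1-p\delta_k/k\ge1-\delta_k$. Summing over $k$ gives $U_{2p}-U_p\ge p/6$.

Let the test bid have curve $w/24$ and capacity $2p$. Suppose that it receives an amount $z\le p$ and a payment $P$. An agent whose true bid is $p$ could report the test bid, so $U_p\ge P-1$. An agent whose true bid is the test bid could report bid $2p$, so $P\ge U_{2p}-p/12$. It follows that $p/6\le1+p/12$, which is false.

Hence $z>p$, and the cost exceeds $p/24$ on at least half of the lines. Averaging over the lines gives the bound. □

For polynomials, the limit $d$ does not depend on the presence of capacities. It also applies to mechanisms that are only *truthful in expectation*, meaning that no lie increases an agent's expected utility, provided that their approximation guarantee always holds. The proof is in Appendix A.3.

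**Theorem 14** *Let $1\le\rho<d$. For every sufficiently large $n$ there is an $m$ such that no mechanism for $m$ identical jobs on $n$ machines is both truthful in expectation and $\rho$-approximate with probability one. This holds even with padding, without capacities, and when every curve has the form $aw$ or $aw^d$.*

# 4 Arbitrary problems without padding

In this section we show that Theorem 6 fails without padding, even if $\sigma$ is arbitrarily close to $1$. All capacities are infinite here. A *power* is a curve of the form $aw^p$.

**Theorem 15** *Suppose that $D$ contains a curve that is not a power. Let $n\ge3$ and $1\le\rho<\lfloor(n-1)/2\rfloor$. There is a min-max problem with $n$ agents and three solutions for which no deterministic truthful mechanism without padding is $\rho$-approximate.*

We use the Knaster-Kuratowski-Mazurkiewicz (KKM) lemma [KKM29] in the following form. Let $F_1,F_2,F_3$ be closed subsets of the simplex $\Delta=\{y\ge0:y_1+y_2+y_3=1\}$. If every $y\in\Delta$ lies in some $F_a$ with $y_a>0$, then the three sets have a common point.

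## 4.1 The problem

Put $k:=\lfloor(n-1)/2\rfloor$, and choose $\delta>0$ with $\delta\rho<1$ and $(1-\delta)k>\rho$.

Let $t\in D$ be a curve that is not a power, and put $\phi_\eta(y):=t(\eta y)/t(y)$. There are arbitrarily small $\eta>0$ for which $\phi_\eta$ is not constant. Otherwise, since $\phi_{\eta/\eta'}(y)=\phi_\eta(y)/\phi_{\eta'}(\eta y/\eta')$, every $\phi_\eta$ would be constant. Then $t/t(1)$ would be continuous and multiplicative, and $t$ would be a power.

Choose such an $\eta<1$ with $\phi_\eta(1)<\delta$. By continuity, the range of $\phi_\eta$ contains a nonempty open interval $I\subseteq(0,\delta)$. For every $r\in I$ and $s>0$, the domain thus contains a curve with value $rs$ at $\eta$ and value $s$ at $1$. We fix one such curve for each pair $(r,s)$, and we use only these bids.

The solutions are $1,2,3$, with indices taken modulo $3$. Split the agents into nonempty groups $G_1,G_2,G_3$ with $|G_1|=|G_2|=k$. An agent in $G_a$ has work $1$, $\eta$ and $0$ in solutions $a$, $a+1$ and $a+2$, respectively. Her costs in these solutions are $s$, $rs$ and $0$.

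We identify her bid with the class $\theta_i$ of this cost vector in the plane $V:=\mathbb R^3/\mathbb R(1,1,1)$. The class determines $r$ and $s$. The bid vectors $\theta$ form an open convex product set $\mathcal K\subseteq V^n$.

Write $\theta^{ab}\in\mathbb R^n$ for the vector of differences $\theta_i(a)-\theta_i(b)$. The norm of $\theta$ is the largest absolute value of these differences. We write $u\ll v$ for strict inequality in every coordinate.

Let $A:\mathcal K\to\{1,2,3\}$ be the algorithm of a truthful mechanism. Let $\Omega_a$ be the closure of $A^{-1}(a)$ in $\mathcal K$. A *tie* is a point of $\Omega_1\cap\Omega_2\cap\Omega_3$.

## 4.2 Ties are flat

**Lemma 16** *If $\theta^*$ is a tie, then there are weights $\mu_i\ge0$ with sum $1$ such that every $\theta\in\mathcal K$ with $\sum_i\mu_i(\theta_i-\theta_i^*)=0$ in $V$ is a tie.*

PROOF. Suppose that changing the bid of agent $i$ from $\theta_i$ to $\theta'_i$ changes the solution from $a$ to $b$. Adding her two incentive constraints gives $\theta_i'(a)-\theta_i'(b)\ge\theta_i(a)-\theta_i(b)$. By changing one bid at a time, we obtain:

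$$A(\theta)=a\ \text{ and }\ \theta'^{ab}\ll\theta^{ab}\text{ for both }b\ne a\quad\Longrightarrow\quad A(\theta')=a. \tag{8}$$

Translate the coordinates so that $\theta^*=0$. Choose $\kappa>0$ such that the ball of radius $8\kappa$ lies in $\mathcal K$, and let $U$ be the open ball of radius $\kappa$. We claim that, for $a\ne b$,

$$\text{there are no }\theta\in\Omega_a\cap U\text{ and }\theta'\in\Omega_b\cap U\text{ with }\theta'^{ab}\ll\theta^{ab}. \tag{9}$$

If there were such points, a small perturbation would give $A(\theta)=a$ and $A(\theta')=b$. Let $c$ be the third solution. Define $\theta''\in\mathcal K$ by $\theta''^{ab}=(\theta^{ab}+\theta'^{ab})/2$ and $\theta''^{ac}=-4\kappa\mathbf 1$. Then $\theta''^{bc}\ll-3\kappa\mathbf 1$. Applying (8) from $\theta$ gives $A(\theta'')=a$, and applying it from $\theta'$ gives $A(\theta'')=b$. This proves (9).

For $\gamma\in V$, write $\theta-\gamma$ for the vector $(\theta_i-\gamma)_i$. Let $\|\theta\|<\kappa/8$. For $y\in\Delta$, let $\gamma$ be the class of $\frac\kappa2y$, so that $\theta-\gamma\in U$.

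If $y_c=0$, then $y_a\ge1/2$ for some $a\ne c$, and $(\theta-\gamma)^{ac}\ll0$. Since $0\in\Omega_a$, statement (9) shows that $\theta-\gamma\notin\Omega_c$. The KKM lemma now gives some $\gamma=G(\theta)$ for which $\theta-\gamma$ is a tie in $U$.

By (9), no two ties in $U$ have strictly ordered $ab$-differences. Hence $G(\theta)$ is unique. For the same reason, $\theta^{ab}\le\theta'^{ab}$ implies $G(\theta)^{ab}\le G(\theta')^{ab}$. Therefore

$$G(\theta)^{ab}=g_{ab}(\theta^{ab})$$

for a nondecreasing real function $g_{ab}$ defined near $0\in\mathbb R^n$, with $g_{ab}(0)=0$.

The vectors $\theta^{12}$ and $\theta^{23}$ can be chosen independently. So for all small $u$ and $v$,

$$g_{12}(u)+g_{23}(v)=g_{13}(u+v).$$

Setting $u=0$ or $v=0$ shows that the three functions coincide near $0$. The common function is additive and nondecreasing near $0$, so it equals $u\mapsto\mu\cdot u$ there for some $\mu\ge0$. If all $\theta_i$ equal the same small $\gamma$, then $G(\theta)=\gamma$. Hence the weights sum to $1$.

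A point $\theta$ near $\theta^*$ is a tie exactly when $G(\theta)=0$. So near $\theta^*$ the ties coincide with the affine subspace

$$H:=\Big\{\theta:\ \sum_i\mu_i(\theta_i-\theta_i^*)=0\Big\},$$

which has codimension two. The same argument gives a description of this kind near every tie.

Let $S$ be the set of points of $H\cap\mathcal K$ near which the ties coincide with $H$. It is nonempty and relatively open. A limit point of $S$ in $\mathcal K$ is a tie, so near it the ties coincide with some affine subspace of codimension two. This subspace contains a relatively open part of $H$, and hence equals $H$. Thus $S$ is also relatively closed. Since $H\cap\mathcal K$ is convex, $S=H\cap\mathcal K$. □

## 4.3 The lower bound

PROOF OF THEOREM 15. Suppose that $A$ is $\rho$-approximate. The costs of the solutions are continuous on $\mathcal K$. So at every tie, the costs of the three solutions are within a factor $\rho$ of one another.

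We first find a tie. Fix $r\in I$ for all agents. For $y\in\Delta$, give the agents of $G_a$ the value $s=\delta^{2y_a}$. If $y_c=0$, then solution $c$ costs $1$, while a solution $a$ with $y_a\ge1/2$ costs at most $\delta$. Since $\delta\rho<1$, solution $c$ is not chosen. The KKM lemma gives a tie $\theta^*$. Let $\mu$ be the weights from Lemma 16.

Let $\omega_i(a)\in\{1,r,0\}$ be the cost of solution $a$ for agent $i$ when her value of $s$ is $1$. For $\xi\in\mathbb R^n_{\ge0}$ put

$$N_a(\xi):=\sum_i\mu_i\xi_i\,\omega_i(a),\qquad C_a(\xi):=\max_i\xi_i\,\omega_i(a).$$

Suppose that $N_1(\xi)=N_2(\xi)=N_3(\xi)$. Starting from $\theta^*$, increase each agent's value of $s$ by $\tau\xi_i$. By Lemma 16 this gives a tie for every $\tau\ge0$. Dividing the costs by $\tau$ and letting $\tau\to\infty$, we see that the three numbers $C_a(\xi)$ are within a factor $\rho$ of one another.

It follows that every $\mu_i$ is positive. Otherwise the $i$-th unit vector would have all $N_a$ equal to $0$, while its values $C_a$ would be $1$, $r$ and $0$.

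Let $j$ be an agent of smallest weight in $G_1\cup G_2$. Let $G_a$ be her group, and let $G_b$ be the other of these two groups. Write $\mu(G)$ for the total weight of a group $G$. Define $\xi$ as follows:

- $\xi_j=\dfrac{1}{(1+r)\mu_j}$, and $\xi_i=0$ for the other agents of $G_a$;
- $\xi_i=\dfrac{1}{(1+r)\mu(G)}$ for every agent $i$ of a group $G\in\{G_b,G_3\}$.

Each group has $\sum_i\mu_i\xi_i=1/(1+r)$. Therefore $N_1(\xi)=N_2(\xi)=N_3(\xi)=1$.

We have $\max_i\xi_i\le\max_cC_c(\xi)\le\rho\,C_b(\xi)$. An agent outside $G_b$ thus contributes at most $r\rho\,C_b(\xi)<C_b(\xi)$ to solution $b$. So the maximum defining $C_b(\xi)$ is attained in $G_b$. We conclude that

$$\rho\ \ge\ \frac{C_a(\xi)}{C_b(\xi)}\ \ge\ \frac{\mu(G_b)}{\mu_j}\ \ge\ k,$$

which is a contradiction. □

**Corollary 17** *Let $D$ be closed under addition, and consider deterministic mechanisms without padding. In the worst case over all min-max problems with $n$ agents, the best truthful ratio is $1$ if $D=\{aw^p:a>0\}$ for some $p>0$, and is $\Theta(n)$ otherwise.*

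PROOF. The sum of two powers with different exponents is not a power. Apply Corollary 12, Theorem 15 and the upper bound of VCG. □

# References

[ACK+26] Georgios Anastasiadis, George Christodoulou, Elias Koutsoupias, Annamária Kovács, and Conrad Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642, 2026.

[APP09] Vincenzo Auletta, Paolo Penna, and Giuseppe Persiano. Private capacities in mechanism design. In *Proc. of MFCS*, 2009. Theorem numbers refer to the version of June 13, 2009.

[AT01] Aaron Archer and Éva Tardos. Truthful mechanisms for one-parameter agents. In *Proc. of FOCS*, pages 482–491, 2001.

[BdVSV11] Sushil Bikhchandani, Sven de Vries, James Schummer, and Rakesh V. Vohra. An ascending Vickrey auction for selling bases of a matroid. *Operations Research*, 59(2), 2011.

[CK13] George Christodoulou and Annamária Kovács. A deterministic truthful PTAS for scheduling related machines. *SIAM Journal on Computing*, 42(4), 2013.

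[CKK20] George Christodoulou, Elias Koutsoupias, and Annamária Kovács. On the Nisan-Ronen conjecture for submodular valuations. In *Proc. of STOC*, 2020.

[CKK23] George Christodoulou, Elias Koutsoupias, and Annamária Kovács. A proof of the Nisan-Ronen conjecture. In *Proc. of STOC*, 2023.

[ELvS16] Leah Epstein, Asaf Levin, and Rob van Stee. A unified approach to truthful scheduling on related machines. *Mathematics of Operations Research*, 41(1):332–351, 2016.

[GMR17] Vasilis Gkatzelis, Evangelos Markakis, and Tim Roughgarden. Deferred-acceptance auctions for multiple levels of service. In *Proc. of EC*, 2017.

[HS88] Dorit S. Hochbaum and David B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. *SIAM Journal on Computing*, 17(3):539–551, 1988.

[KKM29] Bronisław Knaster, Kazimierz Kuratowski, and Stefan Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137, 1929.

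[LMN09] Ron Lavi, Ahuva Mu'alem, and Noam Nisan. Two simplified proofs for Roberts' theorem. *Social Choice and Welfare*, 32, 2009.

[LMP18] Stefano Leucci, Akaki Mamageishvili, and Paolo Penna. No truthful mechanism can be better than $n$ approximate for two natural problems. *Games and Economic Behavior*, 111, 2018.

[LS09] Ron Lavi and Chaitanya Swamy. Truthful mechanism design for multidimensional scheduling via cycle monotonicity. *Games and Economic Behavior*, 67(1), 2009.

[MS07] Ahuva Mu'alem and Michael Schapira. Setting lower bounds on truthfulness. In *Proc. of SODA*, pages 1143–1152, 2007.

[NR01] Noam Nisan and Amir Ronen. Algorithmic mechanism design. *Games and Economic Behavior*, 35:166–196, 2001.

[Rob79] Kevin Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, pages 321–348, 1979.

[Rou03] Tim Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2), 2003.

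[Sch03] Alexander Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[WXZ26] Wenqian Wang, Chenyang Xu, and Yuhao Zhang. Tight analysis of randomized truthful scheduling: an $(m+1)/2$ lower bound. arXiv:2611.05142, 2026.

# A Postponed proofs

## A.1 Proof of Fact 4

1. An increasing function is differentiable at some $w>0$. At such a point, the quotient in Definition 3 is bounded for $v$ near $w$. For all other $v$ it is at most $1/\ln(w/v)$, which is also bounded. So $e_t(w)<\infty$.

2. The curve $aw^p$ has elasticity $p$ everywhere. Conversely, suppose that $e_t\equiv p$, and put $g(y):=t(e^y)$. For $y'<y$ we have $0\le g(y)-g(y')\le p\,g(y)(y-y')$. So $g$ is locally Lipschitz, and $g'\le pg$ almost everywhere.

   Fix $\delta>0$. For $y'\le y-\delta$, the slope of the chord over $[y',y]$ is at most $p$ times the average of $g$ on $[y',y]$. This average is at most the average on $[y-\delta,y]$, which is strictly below $g(y)$. Hence the supremum $p\,g(y)$ of the chord slopes is approached only as $y'\to y$. It follows that $g'=pg$ almost everywhere, and $t(w)=aw^p$.

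3. For convex $t$, the function $\ln t(e^y)$ is locally absolutely continuous, and its derivative lies in $[\alpha,\beta]$ almost everywhere. With $x=v/w$ this gives
$$1-x^\alpha\le\frac{t(w)-t(v)}{t(w)}\le1-x^\beta ,$$
which is also true for $v=0$. Finally $1-x^\alpha\ge(\alpha/\beta)(1-x^\beta)$. This is clear for $x=0$. For $x>0$ it holds because $p\mapsto1-x^p$ is concave and vanishes at $0$. □

## A.2 Proof of Theorem 9

Let the positive amounts of work lie in $[w_{\min},w_{\max}]$. Define the *levels* $b_0:=0$ and $b_k:=w_{\min}(1+\epsilon)^{k-1}$ for $k\ge1$, up to the first one that is at least $\gamma w_{\max}$. Put $\lambda_k:=1-(b_{k-1}/b_k)^d$.

For each agent $i$ we build a set $Z_i$ of vectors of levels from the other bids alone. For every level $v$ and every $T$ of the form $t_j(b_k)$ with $j\ne i$, form the following vector $z$. Its entry $z_i$ is $v$. For $j\ne i$, its entry $z_j$ is the largest level with $z_j\le c_j$ and $t_j(z_j)\le T$. Run the dual algorithm on $z/\gamma$. If it returns a solution, then this solution has $w(x)\le z$, and we store $z$ in $Z_i$ together with $x$.

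Let $x^\circ$ attain $\mathrm{OPT}_\Gamma$, and round $\gamma w(x^\circ)$ up to a vector $z^\circ$ of levels. Then $z^\circ\le\Gamma w(x^\circ)$. The call with $v=z_i^\circ$ and $T=\max_{j\ne i}t_j(z_j^\circ)$ uses a vector $z\ge z^\circ$, so it succeeds. Thus $Z_i$ contains a vector with $z_i=z^\circ_i$ that respects all capacities and costs at most $\mathrm{OPT}_\Gamma$.

Put $\ell_i:=\min_{z\in Z_i}z_i$. For $v\ge\ell_i$, let $M_i(v)$ be the minimum of $\max_{j\ne i}t_j(z_j)$ over the vectors $z\in Z_i$ with $z_i\le v$. The menu of agent $i$ consists of the levels from $\ell_i$ upward. The payment is $0$ at $\ell_i$, and it increases by $\lambda_kM_i(b_{k-1})$ from $b_{k-1}$ to $b_k$. She receives her largest best entry within her capacity. The menu is independent of her bid, so the mechanism is truthful.

Among the vectors of $\bigcup_iZ_i$ that respect all capacities, let $z^*$ have minimum cost $T^*$. As in (1), we have $M_i(v)\ge T^*$ for $\ell_i\le v<z_i^*$. For $\ell_i<b_k\le z_i^*$, Fact 4 gives

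$$t_i(b_k)-t_i(b_{k-1})\le\lambda_kT^*\le\lambda_kM_i(b_{k-1}).$$

So every agent receives at least $z_i^*$, and the mechanism outputs the solution stored with $z^*$.

If agent $i$ receives at most $z_i^\circ$, her cost is at most $\mathrm{OPT}_\Gamma$. If she receives $b_k>z_i^\circ$, then $b_{k-1}\ge z_i^\circ$ is also on her menu. By Fact 4 and her choice,

$$\lambda_kt_i(b_k)/d\le t_i(b_k)-t_i(b_{k-1})\le\lambda_kM_i(b_{k-1})\le\lambda_k\mathrm{OPT}_\Gamma .$$

Her cost is thus at most $d\cdot\mathrm{OPT}_\Gamma$. The number of levels, the number of calls and the lengths of all numbers are polynomial. □

## A.3 Proof of Theorem 14

Since $\rho<d$, we can choose an integer $H$ and $\eta\in(0,1/2)$ such that $q:=1+1/H$ satisfies

$$(1-q^{-d})(1-2\eta)^d>(q-1)\rho .$$

Then choose $N$ so large that

$$(1-q^{-d})\big((N+1)(1-2\eta)^d-\rho\big)>N(q-1)\rho+1+\rho^d. \tag{10}$$

For $k=0,\dots,N$, let $a_k:=H^Nq^k$, which is an integer, and let $t_k(w):=(w/a_k)^d$. Draw the curves of the agents independently, choosing $t_k$ with probability $\bar a/((N+1)a_k)$, where $\bar a$ is the normalizing constant. The mean of $a_k$ is then $\bar a$. Put $m:=\lceil(1-\eta)\bar an\rceil$, and suppose that the mechanism exists.

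Some agent $i$ receives at least $(1-\eta)\bar a$ in expectation. Let $z_k$ be her random amount when she bids $t_k$. Then the average of $\mathbb E[z_k]/a_k$, over uniform $k$ and over the other bids, is at least $1-\eta$.

Splitting the jobs evenly shows that $\mathrm{OPT}\le(a_N/a_0)^d$. So $z_k/a_k$ is bounded independently of $n$. By the law of large numbers, the values $a_k$ of the other agents sum to at least $m$ with probability tending to $1$. For large $n$ we can therefore fix other bids that have this property and satisfy

$$\frac1{N+1}\sum_k\frac{\mathbb E[z_k]}{a_k}\ge1-2\eta .$$

Now $\mathrm{OPT}\le1$ whatever agent $i$ bids, so her cost under a true bid is at most $\rho$ with probability one.

Let $U_k$ be her expected truthful utility with curve $t_k$, and put $C_k:=\mathbb E[t_k(z_k)]\le\rho$. Jensen's inequality gives $\sum_kC_k\ge(N+1)(1-2\eta)^d$. An agent with curve $t_{k+1}$ could report $t_k$, so $U_{k+1}\ge U_k+(1-q^{-d})C_k$. Hence $U_N-U_0$ is at least the left-hand side of (10).

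Let $V_k$ be her expected truthful utility with the linear curve $w/a_k$. We use three possible lies.

- With curve $w/a_k$ she could report $w/a_{k+1}$. So $V_k\ge V_{k+1}-(q-1)\rho$.
- With curve $w/a_N$ she could report $t_N$. Since $x-x^d\le1$ for $x\ge0$, we get $V_N\ge U_N-1$.
- With curve $t_0$ she could report $w/a_0$, and she would then receive at most $\rho a_0$. So $U_0\ge V_0-\rho^d$.

Together these give $U_N-U_0\le N(q-1)\rho+1+\rho^d$, contradicting (10). □
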